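# THE COMPLEXITY OF PERFORMATIVE STABILITY UNDER INCOMPLETE INFORMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a performative Bayesian game, deployed decisions shift the data and reveal private information. A stable outcome must survive both effects. We determine the worst-case cost of reaching one, measured by a first-order stability gap, for players who share a prior and follow a protocol. First, for convex losses with bounded gradients on bounded decision sets, gradient play with harmonic averaging gives a mixture with gap $O(1/\log T)$ within $T$ rounds. No monotonicity or sensitivity condition is needed. Second, this rate is optimal. In a two-player game of dimension $O(\rho^{-9})$, with correlated types and losses that depend on both types, every protocol needs $2^{\Omega(1/\rho)}$ bits to reach gap $\rho$. Under complete information, $O(\rho^{-2})$ rounds suffice. Third, we consider $\alpha$-strongly monotone, $L$-Lipschitz games with $\alpha<L$ and joint sensitivity $\varepsilon$. Over all dimensions, the optimal gap of protocols with polynomial-length messages is $\Theta(T^{-\sigma})$ when $\varepsilon<\alpha$, where $\pi\sigma=\arcsin(\alpha/L)-\arcsin(\varepsilon/L)$, and $\Theta(1/\log T)$ when $\varepsilon\ge\alpha$. The lower bounds in this third result hold for two players with independent types and quadratic losses.

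## 1 INTRODUCTION

A model that is put to use can change the population it was fitted to. Performative prediction (Perdomo et al., 2020) studies this feedback and calls a decision *stable* if it is optimal for the data it generates. For several competing learners, retraining finds a stable profile when the feedback is weak relative to the monotonicity of the game (Narang et al., 2023). Farina & Perdomo (2026) removed this restriction by allowing mixtures. With convex losses, the uniform mixture of $T$ no-regret iterates is $O(1/\sqrt T)$-stable for arbitrary distribution maps.

Anonymous (2026) introduced *performative Bayesian games*, in which losses also depend on privately known types. Stability then requires that beliefs settle along with decisions. That work gives a contraction condition for convergence, but no rate. When the condition fails, it regularizes the game and thereby moves the equilibrium. It leaves non-monotone games, mixed strategies and unobserved decisions open.

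It is natural to expect that no-regret learning removes the contraction condition here too. The following example shows the obstacle.

**Example 1.1.** (Competing Lenders) Two lenders set interest rates, which determine who applies for loans. Each holds private records about default risk, so each lender's expected loss depends on both sets of records. Suppose that lender 1 has low regret under its current beliefs. When lender 2 posts a new rate, lender 1 revises its view of default risk, and hence its assessment of *every past round*. Its regret may now be large. Correcting it reveals something to lender 2, who faces the same problem.

We ask how long this process must last when the types are too large to exchange. It can always be ended in a number of rounds independent of the prior, but in the worst case that number is exponential in the inverse accuracy.

### 1.1 Our Contributions

- **An Exponential Lower Bound:** Reaching gap $\rho$ can require $2^{\Omega(1/\rho)}$ bits, even when mixtures are allowed (Section 3.1). The hard game has two players, correlated types, linear losses and dimension $O(\rho^{-9})$.
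- **A Matching Algorithm:** With convex losses, bounded gradients and bounded decision sets, $2^{O(1/\rho)}$ rounds suffice for every common prior (Section 4). The algorithm uses one sample per round and covers non-monotone games and unobserved decisions.
- **Exact Rates in Strongly Monotone Games:** For Lipschitz games with $\alpha<L$, the contraction threshold separates polynomial from exponential complexity (Section 3.2). Below it we find the exact exponent and show that Bayesian retraining is worst-case optimal. The lower bounds use independent types.

### 1.2 Related Work

**Performative Prediction.** Anagnostides et al. (2026) prove that finding a pure stable point is PPAD-hard just above the contraction threshold. The mixtures of Farina & Perdomo (2026) avoid that obstacle. Our lower bounds are unconditional and apply to mixtures. Our gap is a Bayesian, player-by-player version of the expected variational inequality gap of Zhang et al. (2025).

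**Bayesian Games and Communication.** Optimality after decisions are observed is the idea behind posterior implementation (Green & Laffont, 1987). Jordan (1991) studies the limits of repeated Bayesian equilibrium play. Aaronson (2005) shows that two Bayesians can approximately agree on a bounded number using $O(\rho^{-2})$ bits, for any common prior. We answer the analogous question for stability. Our hard instances use jointly verifiable paths, as in Babichenko & Rubinstein (2017) and Babichenko et al. (2019), lifting (Göös et al., 2017), and pointer chasing (Nisan & Wigderson, 1993).

**Analytic Tools.** Comparing past and future averages is an idea from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). Our logarithm reflects the margin of threshold functions (Forster et al., 2003). Thresholds also control oracle methods for games (Assos et al., 2023). The closest antecedent of Theorem 3.4 is quasi-orthogonality for Galerkin methods (Feischl, 2022; Gantumur, 2026). For nonlinear strongly monotone equations, Feischl & Niederkofler (2026) prove polynomial decay of averaged increments with a non-sharp exponent. We allow constraints and performative feedback and obtain the exact exponent, using a multiplier in the style of Zames & Falb (1968). The matching example uses a classical Toeplitz symbol with jumps (Böttcher & Silbermann, 2006).

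## 2 PROBLEM FORMALIZATION

### 2.1 Performative Bayesian Game

The joint type $\theta=(\theta_1,\dots,\theta_n)$ is drawn from a common prior. Player $i$ chooses from a compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$. Write $\mathcal X=\prod_i\mathcal X_i$ and $d=\sum_i d_i$. A profile $x$ induces the data distribution $\mathcal D_i(x)$ for player $i$. Her loss $\ell_i(z,x,\theta)$ is convex and differentiable in $x_i$.

All maps are measurable, and norms are Euclidean unless indicated. We assume throughout that
$$\|x\|\le R,\qquad \sum_i\|\nabla_{x_i}\ell_i(z_i,x,\theta)\|^2\le M^2$$
for all $x\in\mathcal X$, all data and all types. Define
$$F_i(y;x)=\mathbb E_{z\sim\mathcal D_i(x)}\nabla_{y_i}\ell_i(z,y,\theta),\qquad G_i(x)=F_i(x;x).$$
The maps $F=(F_i)_i$ and $G=(G_i)_i$ are random through $\theta$.

An *information structure* gives each player increasing $\sigma$-fields $\mathcal I_i^0\subseteq\mathcal I_i^1\subseteq\cdots$, with $\theta_i$ measurable in $\mathcal I_i^0$. Here $\mathcal I_i^t$ is what she knows after round $t$, and her decision $X_i^t$ is $\mathcal I_i^{t-1}$-measurable. Given $\theta$ and everything that any player knew before round $t$, her sample $z_i^t$ has law $\mathcal D_i(X^t)$.

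### 2.2 Stability Gap

**Definition 2.1** (Stability Gap)**.** Let $\nu$ be a random, finitely supported distribution on $\mathcal X$. Its gap after round $t$ is
$$\operatorname{Gap}_t(\nu)=\sup_{Y,\lambda}\ \sum_i\mathbb E\Big[\lambda_i\,\mathbb E_{x\sim\nu}\langle G_i(x),x_i-Y_i\rangle\Big],\tag{1}$$
where $Y_i\in\mathcal X_i$ and $\lambda_i\in\{0,1\}$ are $\mathcal I_i^t$-measurable.

Each player uses her updated beliefs to decide whether to deviate, and to what. By convexity, the gap bounds the total expected gain from unilateral retraining on the induced data. It equals that gain when losses are linear in the player's own decision.

We identify a profile with its point mass. A publicly observed profile has gap zero exactly when it is a Bayesian equilibrium for its own data, under the beliefs formed after observing it. Deploying it again reveals nothing further about types. This is the stability notion of Anonymous (2026), evaluated at the current beliefs.

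### 2.3 Protocols

One real number can encode an entire type, so a lower bound against all algorithms must limit precision.

**Definition 2.2** (Protocol)**.** A $(T,B)$-protocol runs for at most $T$ rounds. In each round, the players simultaneously broadcast $B$-bit strings. A player's string may depend on her type, her private coins and the public history. Her decision is a function of that string and the public history, which consists of public coins, past strings and past samples.

The stopping round and the output mixture $\nu$ are functions of the public history. The *gap of the protocol* is (1) at the stopping round, where each player knows her type, her coins and the public history.

Strings may carry arbitrary messages in addition to decisions. A protocol may depend on the entire game, including the distribution maps.

## 3 THEORETICAL RESULTS

We first treat general games. We then determine how much strong monotonicity helps.

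### 3.1 General Games

The lower bound starts from a sequence of short states. The players can jointly check any proposed state, but they cannot skip to the last one.

**Lemma 3.1.** *For every large integer $h$ and $N=2^h-1$, there are a set $\Xi$ of size $2^{O(h^2)}$, a prior on finite types $(\theta_1,\theta_2)$, and sets $S_i(\theta_i)\subseteq[N]\times\Xi$ such that:*

1. *On the support of the prior, $S_1\cap S_2=\{(t,\xi_t):t\in[N]\}$ for a sequence $\xi_t=\xi_t(\theta)$.*
2. *The state $\xi_1$ is constant, and $\xi_{t+1}$ is one of at most two successors determined by $(t,\xi_t)$.*
3. *No randomized conversation of at most $2^{h/3+1}$ bits outputs $\xi_N$ with probability greater than $2/3$.*

**Theorem 3.2.**

1. *For every game of Section 2.1 and every $T\ge4$, some $(T,\lceil d\log_2 3T\rceil)$-protocol has gap $O(RM/\ln T)$, with an absolute constant.*
2. *For every large integer $h$, there is a two-player game with $R\le2$, $M\le6$ and $d=O(h^9)$ in which every $(T,B)$-protocol with $TB\le2^{h/3}$ has gap at least $1/(576h)$. The game has finite correlated types, deterministic linear distribution maps, and losses linear in each player's own decision.*

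The proofs are in Appendices B and C. For these bounds on $R$ and $M$, and messages of length polynomial in $dT$, the worst-case number of rounds needed for gap $\rho$ is therefore $2^{\Theta(1/\rho)}$. Since the hard losses are linear, the lower bound also holds when stability is measured by loss differences, as in Farina & Perdomo (2026).

### 3.2 Strongly Monotone Games

**Assumption 3.3.** There are $0<\alpha<L$ and $\varepsilon\ge0$ such that, for every $\theta$ and all $x,x',y,y'\in\mathcal X$,
$$\langle F(y;x)-F(y';x),y-y'\rangle\ge\alpha\|y-y'\|^2,$$
$$\|F(y;x)-F(y';x)\|\le L\|y-y'\|,\qquad \|F(y;x)-F(y;x')\|\le\varepsilon\|x-x'\|.$$

We call $\varepsilon$ the *joint sensitivity*. If the individual sensitivity bounds $\hat\varepsilon_i$ of Anonymous (2026) hold on $\mathcal X$ for every $\theta$, one may take $\varepsilon=(\sum_i\hat\varepsilon_i^2)^{1/2}$. Their convergence condition then reads $\varepsilon<\alpha$. In that case, set
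$$\sigma=\frac{\arcsin(\alpha/L)-\arcsin(\varepsilon/L)}{\pi}\in\Big(0,\frac12\Big).$$

Let $\mathcal K_t$ be the set of random profiles $Y\in\mathcal X$ with each $Y_i$ measurable in $\mathcal I_i^{t-1}$. *Bayesian retraining* starts at a fixed $X^0\in\mathcal X$ and plays the Bayesian equilibrium for the previous round's distributions. This is the unique $X^t\in\mathcal K_t$ with
$$\mathbb E\langle F(X^t;X^{t-1}),X^t-Y\rangle\le0\quad\text{for all }Y\in\mathcal K_t.\tag{2}$$

**Theorem 3.4.** *Suppose Assumption 3.3 holds with $\varepsilon<\alpha$. For every prior and information structure, Bayesian retraining satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|X^{t+1}-X^t\|^2\le CT^{-2\sigma},\qquad \frac1T\sum_{t=1}^T\operatorname{Gap}_t(X^t)\le CT^{-\sigma},$$
*where $C$ depends only on $\alpha,L,\varepsilon,R,M$.*

**Theorem 3.5.** *Let $0\le\varepsilon<\alpha<L$ and $T,B\ge1$. There is a two-player game satisfying Assumption 3.3 in which every $(T,B)$-protocol has gap at least $c\,\sigma T^{-\sigma}$. It has finite independent types, quadratic losses, $R\le2$, $M\le4L$ and $d\le CT^6\sigma^{-4}\ln(2TB)$. The constants $c,C>0$ depend only on $\alpha$ and $L$.*

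**Corollary 3.6.** *Fix $0<\alpha<L$, $\varepsilon\ge0$ and an integer $k\ge2$. Consider games of any dimension that satisfy Assumption 3.3 with $R\le2$ and $M\le4L$. Let $\mathcal V_T$ be the supremum over these games of the infimal gap of a $(T,(dT)^k)$-protocol. As $T\to\infty$,*
$$\mathcal V_T=\begin{cases}\Theta(T^{-\sigma}),&\varepsilon<\alpha,\\ \Theta(1/\ln T),&\varepsilon\ge\alpha.\end{cases}$$
*The same holds for the subclass with two players and independent types.*

The proofs are in Appendices D–F. Already at $\varepsilon=\alpha$, the worst-case rate for smooth, strongly monotone games equals that for general games.

## 4 ALGORITHM DESIGN

Algorithm 1 runs projected gradient descent (Zinkevich, 2003) on posterior expected gradients. It outputs a mixture of recent profiles with harmonically decaying weights.

---
**Algorithm 1** Bayesian Gradient Play with Harmonic Averaging

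**Input:** Integer window $W\ge2$, initial profile $X^1\in\mathcal X$.

1. Set $H_W=\sum_{k=1}^W\frac1{k+\sqrt W}$, $\ w_k=\frac{1}{H_W(k+\sqrt W)}$ and $\eta=\frac{2R}{MH_W}$.
2. In round $t$, each player $i$ deploys $X_i^t$, receives $z_i^t$, and computes
$$\hat g_i^t=\mathbb E\big[\nabla_{x_i}\ell_i(z_i^t,X^t,\theta)\mid\mathcal I_i^t\big],\qquad X_i^{t+1}=\operatorname{Proj}_{\mathcal X_i}(X_i^t-\eta\hat g_i^t).$$
3. Stop after a round $t$ drawn independently and uniformly from $\{W,\dots,2W-1\}$.

**Output:** The mixture $\nu_t$ that gives weight $w_k$ to $X^{t+1-k}$, for $1\le k\le W$.

---

**Theorem 4.1.** *For every game of Section 2.1 and every information structure,*
$$\frac1W\sum_{t=W}^{2W-1}\operatorname{Gap}_t(\nu_t)\le\frac{62\,RM}{\ln W}.$$

The proof is in Appendix G. A deviation chosen after round $t$ cannot gain much against *future* play, because future gradients already incorporate the information behind it. Stability concerns *past* play. Harmonic weights make past and future averages differ by $O(1/\ln W)$ in root mean square, for every bounded sequence in a Hilbert space.

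## 5 CONCLUSION

For convex losses with bounded gradients on bounded sets, private information does not prevent approximate mixed stability. It raises the worst-case cost from polynomial to $2^{\Theta(1/\rho)}$ rounds. In the smooth, strongly monotone class, the cost is polynomial exactly when the joint sensitivity is below the monotonicity constant, and Bayesian retraining then has the optimal rate. Appendix H discusses the scope of these results.

# Appendix

## A AUXILIARY RESULTS

Auxiliary notation is local to each appendix. The Fourier transform of a sequence is $\hat x(\omega)=\sum_tx_te^{it\omega}$, and $\int$ denotes the average over $[-\pi,\pi]$.

**Theorem A.1** (Lifting; Göös et al., 2017, Theorem 1 and Section 2)**.** *Let $f$ be a partial Boolean function of $p$ bits with randomized query complexity $Q$, and let $m=p^{256}$. Suppose one party holds $a\in[m]^p$ and the other holds $b_1,\dots,b_p\in\{0,1\}^m$. Computing $f(b_1(a_1),\dots,b_p(a_p))$ requires $\Omega(Q\log p)$ bits of public-coin randomized communication. Both complexities refer to worst-case success probability $2/3$.*

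**Lemma A.2.** *For $m\ge2$ and $0<\mu\le1$, there are $m$ unit vectors in dimension $O(\mu^{-2}\ln m)$ whose pairwise inner products have absolute value at most $\mu$.*

*Proof.* Take independent normalized sign vectors, and apply Hoeffding's inequality and a union bound. ■

**Lemma A.3.** *If $c_1\ge\dots\ge c_W\ge0$ and $c_k\le1/k$, then $|\sum_kc_k\sin((k-\frac12)\omega)|\le1+\pi$ for $|\omega|\le\pi$.*

*Proof.* Assume $\omega>0$. The terms with $k\le1/\omega$ total at most $1$. Any sum of consecutive sines is at most $1/\sin(\omega/2)\le\pi/\omega$ in absolute value. The remaining coefficients are below $\omega$, so summation by parts bounds their contribution by $\pi$. ■

## B PROOF OF LEMMA 3.1

*Proof.* Let $k=2^{\lceil h/2\rceil}$, $z_1=1$ and $z_2,\dots,z_{k+1}\in[k]$. Form a $k\times k$ table in which cell $(l,z_l)$ holds a flag $1$ and the binary encoding of $z_{l+1}$. All other cells hold zeros. Let $f$ map such a table to the parity of $z_{k+1}$.

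Choose the path uniformly, and allow $k/10$ queries to whole cells. Call a query *lucky* if it hits a path cell other than $(1,1)$ that no earlier answer pointed to. Until that happens, each unrevealed $z_l$ is uniform on at least $9k/10$ values. So a lucky query occurs with probability at most $1/9$. Without one, the last path cell is not reached, and $z_{k+1}$ remains uniform. The success probability is at most $5/9$, so $f$ has query complexity $\Omega(k)$.

Let the types be the two inputs in Theorem A.1. By that theorem and Yao's minimax principle, there is a prior on valid inputs under which success probability $2/3$ requires $\Omega(k)$ bits.

The players can read a cell in a fixed number $O(h^2)$ of bits: player 1 sends her indices, and player 2 returns the indexed bits. Consider the conversation that reads the path cells in order. It has fewer than $N$ bits for large $h$. Let $\xi_t$ record, after $t-1$ bits,

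- the name of the last completely read cell, if any, and the transcript of that reading;
- the bits sent so far in the current reading.

Keep the state fixed after the conversation ends. States have $O(h^2)$ bits. The next bit determines the next state, which gives property 2. The last state determines $f$, which gives property 3.

Put $(t,\xi)\in S_i$ if $\xi$ has the row and lengths required at time $t$, its completed reading (if any) shows flag $1$, and every bit attributed to player $i$ is the bit she would send. The current reading is taken to concern the cell that the completed one points to, or $(1,1)$ initially.

Both players accept the true state. Conversely, if both accept, the transcripts are genuine. The completed cell is then the unique path cell of its row, so $\xi=\xi_t$. This gives property 1. ■

## C PROOF OF THEOREM 3.2

*Proof of part 1.* Let $R_i=\max_{\mathcal X_i}\|x_i\|$, so that $\sum_iR_i^2\le R^2$. The set $\mathcal X_i$ has an $(R_i/T)$-net with at most $(3T)^{d_i}$ points. Run Algorithm 1 with $W=\lfloor T/2\rfloor$, keeping the iterates private and deploying their nearest net points. Evaluate gradients at the deployed profiles, and form the mixture from them. In Appendix G this adds at most $RM/T$ to (11) and changes nothing else. ■

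*Proof of part 2.* Use the types of Lemma 3.1.

**Step 1: Claims.** Number the nodes of a complete binary tree with $h$ levels by $1,\dots,N$ in preorder. Let $A(t)$ be the set of ancestors of $t$, including $t$. Define
$$\operatorname{Fr}(m)=\{s>m:\operatorname{parent}(s)\le m\}.$$
Subtrees are intervals, so the parent of each node in $\operatorname{Fr}(m)$ lies in $A(m)$. A proper ancestor of $m$ has at most one child in $\operatorname{Fr}(m)$. Hence
$$|\operatorname{Fr}(m)|\le h,\qquad A(t+1)\subseteq A(t)\cup\{t+1\},\qquad A(t+1)\cap\operatorname{Fr}(m)\ne\emptyset\ \text{ for }1\le m\le t.\tag{3}$$

A *claim of time $t$* is a map $u:A(t)\to\Xi$. The set $\mathcal C$ of all claims has size $2^{O(h^3)}$. Let $\chi_i(u)$ indicate that $(s,u(s))\in S_i$ for all $s\in A(t)$. Call $u$ *true* if $\chi(u):=\chi_1(u)\chi_2(u)=1$. Each time $t$ has exactly one true claim $u_t^*$.

**Step 2: A vector field.** Put $\delta=1/(4h)$. For $x\in\mathbb R^{\mathcal C}$, let $x^+_{>m}$ be its positive part restricted to claims of time greater than $m$, and define $x^+_{\ge m}$ likewise. Let $m=m(x)$ be the least $m\ge1$ with $\|x^+_{>m}\|\le\delta$. With coordinatewise multiplication and standard basis vectors $e_u$, set
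$$p=\frac{(1-\chi)\,x^+_{\ge m}}{\max\{\delta,\|x^+_{\ge m}\|\}},\qquad a=\frac1{\sqrt h}\sum_{s\in\operatorname{Fr}(m)}e_{u_s^*},\qquad g(x,\theta)=p-\frac a8 .$$
The term $p$ penalizes false claims, and $a$ rewards progress along the chain. Both have norm at most $1$.

**Step 3: One deviation works against every $x$.** Call a distribution of types *unfinished* if no claim of time $N$ is true with probability above $3/4$. Fix such a distribution. Let $t$ be the last time at which some claim $u$ is true with probability above $3/4$. Then $1\le t<N$.

Let $U$ contain the restrictions of $u$ to $A(s)$, for $s\in A(t+1)\setminus\{t+1\}$. Add the at most two claims of time $t+1$ that agree with these and end in a successor of $(t,u(t))$. Then $|U|\le h+1$. If $u$ is true, $U$ contains $u_s^*$ for every $s\in A(t+1)$. Define
$$Y_i=\frac1{\sqrt h}\sum_{v\in U}\Big(\chi_i(v)-\frac12\Big)e_v,\qquad Y=Y_1+Y_2 .$$
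Each $Y_i$ depends only on $\theta_i$. The vector $Y$ equals $h^{-1/2}$ on true claims in $U$, is nonpositive on false claims, and vanishes outside $U$. Thus, for every $x$,
$$\langle p,Y\rangle\le0,\qquad\langle a,Y\rangle\ge0,\qquad\langle p,x\rangle\ge0,\qquad\langle a,x\rangle\le\delta .$$

If $m(x)\le t$, then (3) gives $\langle a,Y\rangle\ge1/h$ whenever $u$ is true. If $m(x)>t$, then $\|x^+_{\ge m}\|>\delta$, and each claim of time at least $m$ is false with probability at least $1/4$. In that case $\mathbb E\langle p,x\rangle\ge\delta/4$. Therefore
$$\mathbb E\langle g(x,\theta),x-Y\rangle\ge\min\Big\{\frac3{32h},\frac\delta4\Big\}-\frac\delta8=\frac1{32h}\quad\text{for every }x.\tag{4}$$

**Step 4: Dimension reduction.** Apply Lemma A.2 with $\mu=1/(2304h^3)$. It gives a linear map $J:\mathbb R^{\mathcal C}\to\mathbb R^{d_0}$, with $d_0=O(h^9)$, such that
$$|\langle Jv,Jv'\rangle-\langle v,v'\rangle|\le\mu\|v\|_1\|v'\|_1 .$$
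Let $Q$ be the $\ell_1$-ball of radius $2\sqrt h$. It contains $Y$, $Y_1$ and $Y_2$. Since $\|Y_i\|^2\le1/2$, we have $\|JY_i\|\le1$. For $x\in Q$ we have $\|g\|_1\le9h^{3/2}$ and $\|g\|\le9/8$, so $\|Jg\|\le2$.

For $z\in\mathbb R^{d_0}$, let $J\bar x$ be its projection onto $JQ$, where $\bar x\in Q$ is the preimage of least norm. Let $e$ be the unit vector along $z-J\bar x$, or zero if $z=J\bar x$. Put
$$\tilde g(z,\theta)=Jg(\bar x,\theta)+2e.$$
Then $\|\tilde g\|\le4$ and $\langle\tilde g,z-J\bar x\rangle\ge0$. The projection property gives $\langle e,J\bar x-JY\rangle\ge0$. With (4), we obtain
$$\mathbb E\langle\tilde g(z,\theta),z-JY\rangle\ge\mathbb E\langle Jg(\bar x,\theta),J(\bar x-Y)\rangle\ge\frac1{32h}-36\mu h^2=\frac1{64h}.\tag{5}$$

**Step 5: The game.** Each player chooses from the unit ball of $\mathbb R^{d_0}$. Let $\mathcal D_i(x)$ be the point mass at $x_1+x_2$, and let $\ell_i(z,x,\theta)=\langle\tilde g(z,\theta),x_i\rangle$. We may take $R=\sqrt2$ and $M=4\sqrt2$. Moreover,
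$$\sum_i\langle G_i(x),x_i-JY_i\rangle=\langle\tilde g(z,\theta),z-JY\rangle\qquad\text{for }z=x_1+x_2.$$

Samples reveal nothing beyond the broadcast strings. By Lemma 3.1, the posterior given the final public history is unfinished with probability at least $1/9$. Otherwise, its most likely final claim would give $\xi_N$ with probability above $\frac89\cdot\frac34=\frac23$.

On unfinished histories, take $\lambda_i=1$ and the deviations $JY_i$ for that posterior. Elsewhere take $\lambda_i=0$. The public history fixes the output mixture, so (5) applies to every profile in it. The gap is at least $1/(576h)$. ■

## D PROOF OF THEOREM 3.4

*Proof.* We work in the Hilbert space of square-integrable random profiles and use its norm and inner product. Assumption 3.3 holds there by integration. The sets $\mathcal K_t$ are closed, convex and increasing. Inequality (2) has a unique solution because a projected gradient step of small size is a contraction.

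Fix $T$. For Steps 1 and 2, redefine $X^t=X^0$ for all integers $t\notin[1,T]$. Put
$$x_t=X^t-X^0,\qquad f_t=F(X^t;X^{t-1})-F(X^0;X^0).$$
Both sequences have finite support.

Write $(1-z)^{2\sigma}=1-\sum_{k\ge1}c_kz^k$. Since $0<2\sigma<1$, the $c_k$ are positive and sum to $1$. Expanding $(1-z)^{2\sigma-1}$ gives
$$\sum_{k>j}c_k=\prod_{l=1}^j\Big(1-\frac{2\sigma}l\Big)\le(j+1)^{-2\sigma}.$$
Define $(Dx)_t=\sum_kc_k(x_t-x_{t-k})$ and $S=\sum_t\langle f_t,(Dx)_t\rangle$.

**Step 1: Upper bound on $S$.** The series $\sum_t(Dx)_t$ converges absolutely to zero. We may therefore replace $f_t$ by $F(X^t;X^{t-1})$ in $S$. The terms with $t\le0$ vanish. Those with $1\le t\le T$ are nonpositive by (2), since $X^{t-k}\in\mathcal K_t$. The remaining terms give
$$S\le2RM\sum_{s=1}^T\sum_{k>T-s}c_k\le\frac{2RM}{1-2\sigma}T^{1-2\sigma}.\tag{6}$$

**Step 2: Lower bound on $S$.** Assume $x\ne0$, as otherwise there is nothing to prove. The multiplier of $D$ is $m(\omega)=(1-e^{i\omega})^{2\sigma}$, and $|\arg m|=\sigma(\pi-|\omega|)$. Let $a=\operatorname{Re}m=\sum_kc_k(1-\cos k\omega)$.

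For a sequence $u$, let $\partial u$ be the array $(u_t-u_{t-k})_{t,k}$. Give arrays the inner product $\frac12\sum_{t,k}c_k\langle U_{t,k},V_{t,k}\rangle$. By Parseval's identity,
$$\langle\partial u,\partial v\rangle=\int a\operatorname{Re}\langle\hat u,\hat v\rangle .$$
Define a real square-summable sequence $v$ by $\hat v=(m/a-1)\hat x$. This multiplier is bounded and purely imaginary. Hence
$$S=\langle\partial f,\partial x+\partial v\rangle,\qquad\langle\partial x,\partial v\rangle=0,\qquad\|\partial v\|^2=\int a\tan^2\!\big(\sigma(\pi-|\omega|)\big)\|\hat x\|^2 .$$
Set $\tau=\|\partial v\|^2/\|\partial x\|^2$ and $\tau_*=\tan^2(\pi\sigma)$, so that $\tau\le\tau_*$.

Split $\partial f=U+V$, where
$$U_{t,k}=F(X^t;X^{t-1})-F(X^{t-k};X^{t-1}),\qquad V_{t,k}=F(X^{t-k};X^{t-1})-F(X^{t-k};X^{t-k-1}).$$
Assumption 3.3 gives $\langle U,\partial x\rangle\ge\alpha\|\partial x\|^2$ and $\|U\|\le L\|\partial x\|$. So the component of $U$ orthogonal to $\partial x$ has norm at most $\sqrt{L^2-\alpha^2}\,\|\partial x\|$. Shifting $t$ by one gives $\|V\|\le\varepsilon\|\partial x\|$. Therefore
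$$S\ge\varphi(\tau)\|\partial x\|^2,\qquad\varphi(\tau)=\alpha-\sqrt{(L^2-\alpha^2)\tau}-\varepsilon\sqrt{1+\tau}.$$

The function $\varphi$ is convex and strictly decreasing. By the definition of $\sigma$,
$$\cos(\pi\sigma)\,\varphi(\tau_*)=L\sin\big(\arcsin(\alpha/L)-\pi\sigma\big)-\varepsilon=0 .$$
Thus $\varphi(\tau)\ge|\varphi'(\tau_*)|(\tau_*-\tau)$, and
$$S\ge|\varphi'(\tau_*)|\int a\,\big[\tan^2(\pi\sigma)-\tan^2(\pi\sigma-\sigma|\omega|)\big]\|\hat x\|^2 .$$
The bracket is at least $\sigma|\omega|\tan(\pi\sigma)$, and $a\ge\cos(\pi\sigma)|1-e^{i\omega}|^{2\sigma}$. Since $1+2\sigma\le2$, their product is at least a constant times $|1-e^{i\omega}|^2$. So $S\ge c\sum_t\|x_{t+1}-x_t\|^2$. Together with (6), applied with $T+1$ in place of $T$, this proves the first bound.

**Step 3: The gap.** For a pure profile, the choice $\lambda_i=0$ can be imitated by $Y_i=X_i^t$. For $Y\in\mathcal K_{t+1}$, inequality (2) at round $t+1$ gives
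$$\langle G(X^t),X^t-Y\rangle\le\langle G(X^t),X^t-X^{t+1}\rangle+\langle F(X^t;X^t)-F(X^{t+1};X^t),X^{t+1}-Y\rangle .$$
Hence $\operatorname{Gap}_t(X^t)\le(M+2LR)\|X^{t+1}-X^t\|$. The Cauchy–Schwarz inequality gives the second bound. ■

## E PROOF OF THEOREM 3.5

Put $N=T+1$ and $\gamma=\sqrt{L^2-\varepsilon^2}\sin(\pi\sigma)$. Then $2\sigma\sqrt{L^2-\alpha^2}\le\gamma\le\alpha$. In this appendix, $O(\cdot)$ and $\lesssim$ hide constants depending only on $\alpha$ and $L$.

### E.1 A Hard Linear System

On real $\ell^2(\mathbb Z)$, let $H$ be the Fourier multiplier $-i\operatorname{sgn}\omega$. It is skew-symmetric and exchanges sequences supported on even indices with those supported on odd indices. Define
$$A=\alpha I+\sqrt{L^2-\alpha^2}\,H,\qquad P=\sqrt{L^2-\varepsilon^2}\,\big(\sin(\pi\sigma)I+\cos(\pi\sigma)H\big).$$
Their multipliers have moduli $L$ and $\sqrt{L^2-\varepsilon^2}$, and arguments that differ by $\arcsin(\varepsilon/L)$. The law of cosines gives $\|P-A\|=\varepsilon$. Their symmetric parts are $\alpha I$ and $\gamma I$.

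**Lemma E.1.** *There are unit vectors $b,p^0,\dots,p^{N-1}$ such that $p^t$ is supported on indices at most $t+1$, $\langle b,p^t\rangle\ge N^{-\sigma}/4$, and $\langle Py,p^t\rangle=0$ for every $y$ supported on indices at most $t$.*

*Proof.* Let $\beta=\frac12-\sigma$ and $\psi(z)=\big(\frac{1+z}{1-z}\big)^\beta$. Since $\beta<\frac12$, $\psi$ has real, square-summable Taylor coefficients. On the unit circle,
$$\psi=|\cot(\omega/2)|^\beta e^{i\pi\beta\operatorname{sgn}(\omega)/2}.$$
Let $p^t$ have transform $e^{i(t+1)\omega}\bar\psi/\|\psi\|$, which gives the stated support. The adjoint $P^*$ has multiplier proportional to $e^{i\pi\beta\operatorname{sgn}\omega}=\psi/\bar\psi$. So $P^*p^t$ is supported on indices at least $t+1$, which gives the orthogonality.

Let $b$ have transform proportional to $\bar\psi\,\mathbf 1_{|\omega|\le1/N}$. On this interval $\cos((t+1)\omega)\ge\frac12$. Also, $\cot(\omega/2)$ is at least $1/\omega$ on $(0,1]$ and at most $2/\omega$ on $(0,\pi)$. Hence
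$$\langle b,p^t\rangle\ge\frac12\left(\frac{\int|\psi|^2\mathbf 1_{|\omega|\le1/N}}{\int|\psi|^2}\right)^{1/2}\ge\frac12\left(\frac{N^{-2\sigma}}{2^{1-2\sigma}\pi^{2\sigma}}\right)^{1/2}\ge\frac{N^{-\sigma}}4.\qquad■$$

Restrict each $p^t$ to nonpositive indices, and let $V_0$ be the span of the even and odd parts of these restrictions. Then $\dim V_0\le2N$. Put $V=V_0\oplus\operatorname{span}(e_1,\dots,e_N)$.

From now on, $A$ and $P$ denote their compressions to $V$, and $b$ denotes its projection onto $V$. Since $p^t\in V$, the two inner product statements of Lemma E.1 remain true. Norms do not increase, the symmetric parts are unchanged, and the skew parts still exchange parities. For $y\in V$, write $y_0$ for its component in $V_0$.

### E.2 The Game

Take a $K$-ary tree with levels $0,\dots,N$. Player 1 owns the odd levels and player 2 the even levels. Each node of level $k-1$ has an independent uniform pointer to a child, held by the owner of level $k$. A player's type consists of her pointers. Following the pointers gives a path $u_0^*,\dots,u_N^*$.

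Let $\chi_i(u)$ indicate that all of player $i$'s pointers at proper ancestors of $u$ point toward $u$. Then $\chi(u)=\chi_1(u)\chi_2(u)$ indicates that $u$ is on the path.

Let $\zeta\in(0,1]$ be chosen below. By Lemma A.2, assign unit vectors $v_u\in\mathbb R^{d_0}$ to the nodes, with pairwise inner products at most $\zeta^2$ in absolute value and $d_0=O(\zeta^{-4}N\ln K)$.

A profile consists of $x_0\in V_0$ and blocks $x_k,f_k\in\mathbb R^{d_0}$ for $1\le k\le N$. Player 1 controls the odd part of $x_0$, and player 2 the even part. The owner of level $k$ controls $x_k$, and her rival controls $f_k$. Each player's whole decision lies in a unit ball. Define
$$y_0=x_0,\qquad y_k=\langle x_k,v_{u_k^*}\rangle,\qquad x_k^\perp=x_k-y_kv_{u_k^*}.$$
For each $\theta$, the triple $(y,x^\perp,f)$ is an orthogonal decomposition of the profile.

Let $\mathcal D_i(x)$ be the point mass at $x$. Put $\bar\alpha=(L+\alpha)/2$, $\kappa=(L-\alpha)/2$ and $b'=\gamma b/4$. In the coordinates above, set
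$$F(x;z)=\big(Ay(x)+(P-A)y(z)-b',\ \ \bar\alpha x^\perp,\ \ \bar\alpha f-\kappa x^\perp\big).$$
The skew part of $A$ and the term $\kappa x^\perp$ only couple different players. So the Jacobian of $F_i$ in player $i$'s own decision is symmetric and positive definite, and $F_i$ is the gradient of a convex quadratic loss.

On $(x^\perp,f)$ the Jacobian is $\bar\alpha I$ plus an operator of norm at most $\kappa$. Hence Assumption 3.3 holds, with $R=\sqrt2$ and $M\le4L$. The map $G$ is affine and $\gamma$-strongly monotone, and $\|G(0)\|\le\gamma/4$.

### E.3 A Small Residual Reveals the Path

**Lemma E.2.** *Take $\zeta=c_0\gamma/N$ for a small enough $c_0=c_0(\alpha,L)>0$. Suppose the types have a product distribution under which no leaf equals $u_N^*$ with probability above $1/2$. Fix a profile $x$ with $\|x\|\le1/2$, and let $r_i=\mathbb E[G_i(x)\mid\theta_i]$. Then*
$$r:=\mathbb E\|r_1\|+\mathbb E\|r_2\|\gtrsim\gamma N^{-\sigma}.$$

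*Proof.* For a node $u$ of level $k\ge1$, write $x(u)=\langle x_k,v_u\rangle$. The $x_k$-block and $f_k$-block of $G(x)$ satisfy
$$\langle G_{x_k},v_u\rangle=\chi(u)(Py-b')_k+(1-\chi(u))\,\bar\alpha x(u)+O(\zeta^2),\tag{7}$$
$$\langle G_{f_k},v_u\rangle=\bar\alpha\langle f_k,v_u\rangle-\kappa(1-\chi(u))\,x(u)+O(\zeta^2).\tag{8}$$
Let $q_i=\mathbb E\chi_i$ and $q=\mathbb E\chi=q_1q_2$. For a function $\phi$ on nodes and a set $\Lambda$ of non-root nodes, write $\|x\phi\|_\Lambda^2=\sum_{u\in\Lambda}x(u)^2\phi(u)^2$. We omit $\Lambda$ when summing over all non-root nodes.

**Step 1: $y$ is nearly deterministic.** Let $\Lambda=\{u:|x(u)|\ge\zeta\}$. The Gram matrix of $(v_u)_{u\in\Lambda}$ has norm at most $1+\zeta^2|\Lambda|$. Thus $\zeta^2|\Lambda|\le(1+\zeta^2|\Lambda|)/4$, so $\zeta^2|\Lambda|\le1/3$. Consequently, Bessel's inequality holds for these vectors up to a factor $2$, and the errors in (7) and (8) have total Euclidean norm $O(\zeta)$ on $\Lambda$.

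Let $\Lambda_i$ be the part of $\Lambda$ on player $i$'s levels, and let $j$ be her rival. Applying (7) where $\chi_i(u)=0$ gives
$$\mathbb E\|x(1-\chi_i)\|_{\Lambda_i}\lesssim r+\zeta .$$
By the triangle and Jensen inequalities, the same bound holds for $\mathbb E\|x(\chi_i-q_i)\|_{\Lambda_i}$.

By (8) and independence, the $f_k$-block of $r_j-\mathbb Er_j$ has inner product $\kappa x(u)q_i(u)(\chi_j(u)-q_j(u))+O(\zeta^2)$ with $v_u$. Therefore
$$\mathbb E\|xq_i(\chi_j-q_j)\|_{\Lambda_i}\lesssim r+\zeta .$$
Since $\chi-q=(\chi_i-q_i)\chi_j+q_i(\chi_j-q_j)$, we conclude that $\mathbb E\|x(\chi-q)\|_\Lambda\lesssim r+\zeta$.

The nodes with $q>1/2$ form a path $u_0,\dots,u_t$, with $t<N$. Let $\bar\chi$ be its indicator, so that $|\chi-\bar\chi|\le2|\chi-q|$. The indicators $\chi$ and $\bar\chi$ differ on at most two nodes per level, and $|x(u)|<\zeta$ outside $\Lambda$. Hence
$$\Delta:=\mathbb E\|x(\chi-\bar\chi)\|\lesssim r+\zeta\sqrt N.\tag{9}$$
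The deterministic vector $\bar y=(x_0,x(u_1),\dots,x(u_t),0,\dots,0)$ satisfies $\mathbb E\|y-\bar y\|\le\sqrt2\,\Delta$.

**Step 2: A test direction.** Now let $i$ own level $t+1$, let $j$ be her rival, and let $u'$ be the child to which her pointer at $u_t$ leads. Write $p=p^t$. Define a random direction $w$ with $x$-blocks
$$w_0=p_0,\qquad w_k=\frac{p_kv_{u_k}}{q(u_k)}\ \ (1\le k\le t),\qquad w_{t+1}=\frac{p_{t+1}\chi_i(u_t)v_{u'}}{q(u_t)},$$
and all other blocks zero. Each player's part depends only on her type, and $\|w\|\le2$. So $|\mathbb E\langle G(x),w\rangle|\le2r$.

Let $s_k=\chi(u_k)/q(u_k)$ for $0\le k\le t$, and let $s_{t+1}=s_t$. These weights lie in $[0,2]$ and have mean $1$. Since $\chi(u')=\chi(u_t)$, equation (7) expresses $\mathbb E\langle G(x),w\rangle$, up to an error $O(\zeta^2\sqrt N)$, as the sum of three terms.

- The first is $\mathbb E\langle Py-b',(s_kp_k)_k\rangle$. Replacing $y$ by $\bar y$ changes it by $O(\Delta)$. The result is $\langle P\bar y-b',p\rangle\le-\gamma N^{-\sigma}/16$, by Lemma E.1.
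- The second is $\bar\alpha\,\mathbb E\sum_{k=1}^tp_k(1-\chi(u_k))x(u_k)/q(u_k)$. It is $O(\Delta)$ by the Cauchy–Schwarz inequality.
- The third is $\bar\alpha p_{t+1}\mathbb E[\chi_i(u_t)(1-\chi_j(u_t))x(u')]/q(u_t)$. By independence and $q_j(u_t)>1/2$, the expectation is at most $\mathbb E[\chi(u_t)|x(u')|]\le\mathbb E|y_{t+1}|\le\Delta$ in absolute value.

With (9), this gives $\gamma N^{-\sigma}\lesssim r+\zeta\sqrt N$. Finally, $\zeta\sqrt N\le c_0\gamma N^{-\sigma}$, which is absorbed into the left side when $c_0$ is small. ■

### E.4 The Path Cannot Be Revealed Quickly

**Lemma E.3.** *If $K=(C_0TB)^5$ for a large absolute integer $C_0$, then no function of the public history of a $(T,B)$-protocol equals $u_N^*$ with probability above $1/4$.*

*Proof.* Samples add no information. Fix all coins and pad the protocol to $T$ rounds. In round $t$, let the owner of level $t$ speak second, and let her also announce $u_t^*$. This only adds to the transcript.

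At every moment, the posterior is uniform on a product set. Put $\Gamma=T(2B+\log_2K)+4$. There are at most $2^{\Gamma-4}$ transcripts. So with probability at least $15/16$, the final product set, and hence each earlier one, has prior measure at least $2^{-\Gamma}$.

Call a node *biased* if the posterior of its pointer has relative entropy above $\Gamma K^{-2/3}$ bits from uniform. On a set of measure at least $2^{-\Gamma}$, subadditivity of entropy allows at most $K^{2/3}$ biased nodes. By Pinsker's inequality, an unbiased pointer is within $\sqrt\Gamma K^{-1/3}$ of uniform in total variation.

The root is initially unbiased. Suppose $u_{t-1}^*$ is unbiased before round $t$. Its pointer belongs to the second speaker, so the first message leaves its law unchanged. The pointers at its children belong to the first speaker, so the second message leaves their laws unchanged. Condition on the transcript through the first message, and suppose the measure bound holds there. The probability that $u_t^*$ is biased after the round is then at most $(1+\sqrt\Gamma)K^{-1/3}$.

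If $u_T^*$ ends unbiased, a guess of $u_N^*$ succeeds with probability at most $K^{-1}+\sqrt\Gamma K^{-1/3}$. The total success probability is at most $\frac1{16}+2(T+1)\sqrt\Gamma K^{-1/3}\le\frac14$. ■

### E.5 Completion of the Proof

With these choices, $d=O(T^6\sigma^{-4}\ln(2TB))$. The likelihood of a public history factors into a function of $\theta_1$ and a function of $\theta_2$, so the posterior is a product distribution. By Lemma E.3, with probability at least $1/2$ it gives no leaf probability above $1/2$.

Condition on such a history, and let $\bar x$ be the mean of the output $\nu$. Since $G$ is affine and monotone,
$$\mathbb E_{x\sim\nu}\langle G(x),x-Y\rangle\ge\langle G(\bar x),\bar x-Y\rangle.\tag{10}$$
If $\|\bar x\|>1/2$, take $Y=0$. The right side of (10) is at least $\gamma\|\bar x\|^2-\gamma\|\bar x\|/4\ge\gamma/8$.

Otherwise, apply Lemma E.2 to $\bar x$ and take $Y_i=-r_i/\|r_i\|$, or zero if $r_i=0$. The right side of (10) has expectation at least $r/2\gtrsim\gamma N^{-\sigma}$.

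Take $\lambda_i=1$ on these histories and $\lambda_i=0$ elsewhere. The gap is at least $c\,\sigma T^{-\sigma}$. ■

## F PROOF OF COROLLARY 3.6

*Proof.* In Theorem 3.5 the dimension is logarithmic in $B$, so we can choose $B\ge(dT)^k$. This gives the lower bound for $\varepsilon<\alpha$. For $\varepsilon\ge\alpha$ and large $T$, apply that theorem with the sensitivity $\varepsilon'<\alpha$ for which $\sigma=1/\ln T$. Its game also satisfies Assumption 3.3 with $\varepsilon$, and $\sigma T^{-\sigma}=1/(e\ln T)$.

For $\varepsilon\ge\alpha$, the upper bound is Theorem 3.2. For $\varepsilon<\alpha$, run Bayesian retraining, deploy the nearest points $\tilde X^t$ in the nets of Appendix C, and retrain on the distributions they induce. Stop at a uniformly random round in $[T]$ and output the last deployed profile.

Let $X^t$ be the exact sequence (2) for the information structure generated by this protocol. By strong monotonicity, the solution of (2) is $(\varepsilon/\alpha)$-Lipschitz in $X^{t-1}$ in the mean-square norm. Hence $\|\tilde X^t-X^t\|\le R/(T(1-\varepsilon/\alpha))$ in that norm. The gap of a pure profile is Lipschitz with constant $M+2R(L+\varepsilon)$, so Theorem 3.4 gives the bound $O(T^{-\sigma})$. ■

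## G PROOF OF THEOREM 4.1

*Proof.* For the analysis, continue the algorithm to round $3W$. For each $t\in\{W,\dots,2W-1\}$, fix any $(Y^t,\lambda^t)$ admissible in (1). Define
$$\Phi(s,t)=\sum_i\mathbb E\big[\lambda_i^t\langle G_i(X^s),X_i^s-Y_i^t\rangle\big].$$
We must bound the average over $t$ of $\sum_kw_k\Phi(t+1-k,t)$.

Comparison with integrals gives $\frac12\ln W\le H_W\le\sqrt W$, so $w_1\le H_W^{-2}$. Let $R_i=\max_{\mathcal X_i}\|x_i\|$. We omit players with $R_i=0$, who contribute nothing.

**Step 1: The future.** For $s>t$, the vector $\lambda_i^t(X_i^s-Y_i^t)$ is $\mathcal I_i^{s-1}$-measurable. By the tower property, we may replace $G_i(X^s)$ in $\Phi(s,t)$ by the sampled gradient, and then by $\hat g_i^s$. Since projection is nonexpansive,
$$\langle\hat g_i^s,X_i^s-Y_i^t\rangle\le\frac{\|X_i^s-Y_i^t\|^2-\|X_i^{s+1}-Y_i^t\|^2}{2\eta}+\frac\eta2\|\hat g_i^s\|^2 .$$
The weights $w_k$ decrease and sum to $1$. Summation by parts bounds the weighted sum of the first terms by $2R_i^2w_1/\eta$. Jensen's inequality gives $\sum_i\mathbb E\|\hat g_i^s\|^2\le M^2$. Therefore
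$$\sum_kw_k\Phi(t+k,t)\le\frac{2R^2w_1}\eta+\frac{\eta M^2}2\le\frac{2RM}{H_W}.\tag{11}$$

**Step 2: The past resembles the future.** In the Hilbert space of square-integrable random vectors, $\Phi(s,t)=\langle a_s,b_t\rangle$, where
$$a_s=\big(\langle G_i(X^s),X_i^s\rangle/R_i,\ G_i(X^s)\big)_i,\qquad b_t=\big(\lambda_i^tR_i,\ -\lambda_i^tY_i^t\big)_i .$$
We have $\|a_s\|^2\le2M^2$ and $\|b_t\|^2\le2R^2$. Set $a_s=0$ outside $[1,3W]$, and define
$$(Ka)_t=\sum_kw_k(a_{t+1-k}-a_{t+k}).$$
The multiplier of $K$ has modulus $2|\sum_kw_k\sin((k-\frac12)\omega)|$. By Lemma A.3, this is at most $2(1+\pi)/H_W$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\frac1W\sum_{t=W}^{2W-1}\langle(Ka)_t,b_t\rangle\le\frac{2(1+\pi)}{WH_W}\sqrt{6WM^2}\sqrt{2WR^2}\le\frac{29RM}{H_W}.$$
Adding (11) gives the bound $31RM/H_W\le62RM/\ln W$. Taking the supremum over each $(Y^t,\lambda^t)$ completes the proof. ■

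## H POTENTIAL LIMITATIONS AND FUTURE DIRECTIONS

The upper bounds hold in expectation at a random stopping round. They require a common prior and exact posterior expectations, and they do not address incentives to follow the protocol.

Both lower bounds use losses that depend on the rival's type. The losses in Theorem 3.2 are discontinuous in the data. Corollary 3.6 concerns the joint sensitivity and the first-order gap. For strongly convex losses, a mixture's loss-based gap can be smaller than its first-order gap.

The exponential lower bound in dimension polynomial in $1/\rho$ uses correlated types. With independent types, our hard games have dimension polynomial in the number of rounds. Whether independent types already force exponential communication in dimension polynomial in $1/\rho$ remains open.
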